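# A Sharp Logarithmic Condition on the Actuators of Controlled Convex Gradient Flows

Claude

*Autonomous unpublished manuscript*

A linear symmetric parabolic equation driven by finitely many bounded scalar controls has trajectories which are continuous, for positive times, in the energy space $V$, whatever the actuators in $V^*$. We determine how far this extends to gradient flows of strongly convex energies with Lipschitz derivative. When the spectrum is discrete and the ratios of consecutive eigenvalues are bounded, it holds for all such energies if and only if the actuators belong to a logarithmic refinement of $V^*$. In dimension at least three, it fails for a scalar quasilinear equation with a smooth space-dependent integrand, arbitrarily close to the heat equation.

## 1. Introduction

Let $V\subset H\subset V^*$ be a Hilbert triple with compact embeddings, and let $A:V\to V^*$ be symmetric and coercive, with eigenvalues $\lambda_n$ and $H$-orthonormal eigenvectors $v_n$. We study the control system
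$$
\frac{dy}{dt}+\Phi'(y)=\sum_{i=1}^k u_i(t)w_i,\qquad u_i\in L^\infty(0,T),\quad w_i\in V^*. \tag{1.1}
$$
For $\Phi(y)=\frac12\langle Ay,y\rangle$, Azé and Bolintinéanu [4, Theorem 5.2] proved that $y\in C(]0,T];V)$, with no further condition on the actuators $w_i$. This allows them to take $V$ as the space of final states in their optimality system. By Baillon's theorem [5], the conclusion is false for general continuous $V^*$-valued right-hand sides.

The linear theory is now well developed. Diagonal systems are treated in [11]. The exponentially stable semigroups on Hilbert spaces which have the corresponding property are characterized in [12], and further results on bounded inputs can be found in [16] and [3]. The theorem of [4] also covers right-hand sides in $L^2(0,T;H)$. That part extends to convex energies by the results of Brezis [8]; see also [2] and, for evolution inequalities, [17]. To our knowledge, the nonlinear case of (1.1) has not been settled.

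We show that the passage from quadratic to convex energies costs exactly one logarithm. Consider the condition
$$
\sum_n\frac{\log(1+\lambda_n)}{\lambda_n}\langle w,v_n\rangle^2<+\infty. \tag{LC}
$$
Without the logarithm, it would only say that $w\in V^*$. If all the $w_i$ satisfy (LC), then $y\in C(]0,T];V)$ for every strongly convex energy with Lipschitz derivative (Theorem 3.2). Conversely, suppose that $\lambda_{n+1}/\lambda_n$ is bounded. Then *every* actuator which violates (LC) drives the state from $0$ out of $V$, for a suitable continuous control and an energy arbitrarily close to the quadratic one (Theorem 4.2).

The energies used in the converse are nonlocal. We therefore also construct, in dimension $d\ge3$, a scalar quasilinear equation whose solution blows up in $H^1$ under one bounded control and one actuator in $H^{-1}$ (Theorem 5.1). In that example the integrand depends on $x$, and the actuator is constructed rather than prescribed.

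The counterexamples to maximal regularity in [10], [6] and [15] rely on linear operators which vary irregularly in time. Here the operator is autonomous, and time enters only through one bounded scalar function. Our tools are the Moreau envelope, whose use for gradient flows is classical [8], [1], and the realization of martingales by rapidly oscillating gradients, familiar from the theory of laminates (see [7]).

## 2. The control system

### 2.1. The abstract framework

The spaces $V$ and $H$ are real infinite-dimensional Hilbert spaces, with $V$ densely and compactly embedded in $H$. The bracket $\langle\cdot,\cdot\rangle$ denotes both the duality and the scalar product of $H$, and $|\cdot|$ is a Euclidean norm. The eigenvalues satisfy $0<\lambda_1\le\lambda_2\le\cdots$, and we use the norms
$$
\|v\|_V^2=\langle Av,v\rangle=\sum_n\lambda_n\langle v,v_n\rangle^2,\qquad \|w\|_{V^*}^2=\sum_n\lambda_n^{-1}\langle w,v_n\rangle^2 .
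$$
We put $\|v\|_V=+\infty$ on $H\setminus V$, so that $\|\cdot\|_V$ is lower semicontinuous on $H$.

An *energy* is a Fréchet differentiable function $\Phi:V\to\mathbb R$ such that $\Phi(0)=0$, $\Phi'(0)=0$, the map $\Phi':V\to V^*$ is Lipschitz, and for some $\omega>0$
$$
\langle\Phi'(v)-\Phi'(z),v-z\rangle\ge\omega\|v-z\|_V^2\quad\text{for all }v,z\in V. \tag{2.1}
$$
For $0<\delta\le\frac12$, we call $\Phi$ *$\delta$-quadratic* if $\Phi'-A$ is $\delta$-Lipschitz. In that case we may take $\omega=\frac12$, and $\Phi'$ is $\frac32$-Lipschitz.

For $f\in L^2(0,T;V^*)$ and $y_0\in H$, the problem
$$
\frac{dy}{dt}+\Phi'(y)=f,\qquad y(0)=y_0 \tag{2.2}
$$
has a unique solution in $W(0,T)=L^2(0,T;V)\cap H^1(0,T;V^*)\subset C([0,T];H)$; see [13, Chapter 2]. If $\Phi$ is $\delta$-quadratic, solutions $y,\tilde y$ with right-hand sides $f,\tilde f$ satisfy
$$
\frac{d}{dt}\|y-\tilde y\|_H^2+\frac12\|y-\tilde y\|_V^2\le2\|f-\tilde f\|_{V^*}^2. \tag{2.3}
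$$
By lower semicontinuity, $y(T)\notin V$ implies that $\|y(t)\|_V\to+\infty$ as $t\uparrow T$.

For the necessity of (LC), and only there, we assume
$$
\sup_n\lambda_{n+1}/\lambda_n<+\infty. \tag{S}
$$

### 2.2. An example with boundary control

Let $\Omega$ be a smooth bounded domain with boundary $\Gamma$. Take $H=L^2(\Omega)$, $V=H^1(\Omega)$, $\alpha>0$ and
$$
\Phi(v)=\int_\Omega F(x,\nabla v)\,dx+\frac\alpha2\int_\Gamma v^2\,d\Gamma .
$$
Here $F$ is measurable in $x$ and $C^2$ in $\xi$, both $F$ and $\nabla_\xi F$ vanish at $\xi=0$, and $D_\xi^2F$ lies between two positive multiples of the identity. Then $\Phi$ is an energy. Let $A$ correspond to $F=\frac12|\xi|^2$. Condition (S) follows from Weyl's law.

The boundary actuators of [4, Example 5.6] are given by $\langle w,v\rangle=\int_\Gamma gv\,d\Gamma$ with $g\in L^2(\Gamma)$. They are continuous on $H^\theta(\Omega)=[H,V]_\theta$ for $\frac12<\theta<1$. Hence $\sum\lambda_n^{-\theta}\langle w,v_n\rangle^2$ is finite, and (LC) holds.

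## 3. Energy estimates

Extend $\Phi$ by $+\infty$ to $H$. For $r>0$ and $x\in H$, let
$$
\Phi_r(x)=\min_{z\in V}\Big\{\Phi(z)+\frac1{2r}\|x-z\|_H^2\Big\},\qquad \Phi_0=\Phi .
$$
Denote the minimizer by $J_rx$, and put $p_r(x)=(x-J_rx)/r=\Phi'(J_rx)$. We recall from [8] and [1] that $\Phi_r(x)\uparrow\Phi(x)$ as $r\downarrow0$. Moreover, $(r,x)\mapsto\Phi_r(x)$ is $C^1$ on $]0,\infty[\times H$, with partial derivatives $-\frac12\|p_r(x)\|_H^2$ and $p_r(x)$.

By (2.1),
$$
\omega\|J_rx-J_{r'}x'\|_V^2\le\langle p_r(x)-p_{r'}(x'),J_rx-J_{r'}x'\rangle .
$$
Thus $p_r(x)$ is continuous from $]0,\infty[\times V$ to $V$, and Lipschitz in $x$ locally uniformly in $r$. Since $C^1([0,T];V)$ is dense in $W(0,T)$, the chain rule applies to the envelope along functions of $W(0,T)$.

For $f\in V^*$, put
$$
q_r(f)=\sum_n\frac{\langle f,v_n\rangle^2}{1+2\omega r\lambda_n}.
$$

**Lemma 3.1.** *Let $\Phi$ be an energy and let $y$ solve (2.2). For $0\le a<t\le T$ and $r\ge0$,*
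$$
\Phi_r(y(t))\le\Phi_{r+t-a}(y(a))+\frac12\int_a^tq_{r+t-s}(f(s))\,ds. \tag{3.1}
$$

**Proof.** For $s<t$, put $r(s)=r+t-s$, $E(s)=\Phi_{r(s)}(y(s))$ and $p=p_{r(s)}(y(s))$. Almost everywhere,
$$
E'=\tfrac12\|p\|_H^2+\langle f-\Phi'(y),p\rangle .
$$
Applying (2.1) to $y$ and $J_{r(s)}y$ gives $\langle\Phi'(y)-p,p\rangle\ge\omega r(s)\|p\|_V^2$. Write $D^2=\|p\|_H^2+2\omega r(s)\|p\|_V^2$. Then
$$
E'\le\langle f,p\rangle-\tfrac12D^2\le q_{r(s)}(f)^{1/2}D-\tfrac12D^2\le\tfrac12q_{r(s)}(f). \tag{3.2}
$$
Integration proves (3.1) for $r>0$. For $r=0$, note that $\liminf_{s\uparrow t}E(s)\ge\Phi_\rho(y(t))$ for every $\rho>0$, and let $\rho\downarrow0$. □

**Theorem 3.2.** *Let $\Phi$ be an energy, $y_0\in H$ and $u\in L^\infty(0,T;\mathbb R^k)$. Suppose that $w_1,\dots,w_k$ satisfy (LC). Then the solution of (1.1) with $y(0)=y_0$ belongs to $C(]0,T];V)$, and*
$$
\Phi(y(t))\le\frac{\|y_0\|_H^2}{2t}+\eta(t),\qquad
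\eta(t)=\frac{\|u\|_\infty^2}{4\omega}\sum_{i=1}^k\sum_n\frac{\log(1+2\omega t\lambda_n)}{\lambda_n}\langle w_i,v_n\rangle^2 .
$$

**Proof.** We have $q_r(f(s))\le\|u\|_\infty^2\sum_iq_r(w_i)$. Lemma 3.1 therefore gives
$$
\Phi(y(t))\le\Phi_{t-a}(y(a))+\eta(t-a). \tag{3.3}
$$
By (LC), $\eta$ is finite and $\eta(t)\to0$ as $t\downarrow0$. Taking $a=0$ proves the estimate.

Consequently, on $]0,T]$, the function $y$ is locally bounded and weakly continuous in $V$, and $dy/dt$ is locally bounded in $V^*$. Fix $t_0\in]0,T]$. We have
$$
\frac\omega2\|y(t)-y(t_0)\|_V^2\le\Phi(y(t))-\Phi(y(t_0))-\langle\Phi'(y(t_0)),y(t)-y(t_0)\rangle .
$$
It thus suffices to show that $\Phi\circ y$ is upper semicontinuous at $t_0$. From the right, this follows from (3.3) with $a=t_0$.

For $t_0/2<a<t_0$, put $p(a)=p_{t_0-a}(y(a))$. By (3.3) and the convexity of $\Phi_{t_0-a}$,
$$
\begin{aligned}
\limsup_{t\uparrow t_0}\Phi(y(t))
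&\le\Phi_{t_0-a}(y(t_0))+\langle y(a)-y(t_0),p(a)\rangle+\eta(t_0-a)\\
&\le\Phi(y(t_0))+C(t_0-a)\|p(a)\|_V+\eta(t_0-a).
\end{aligned}
$$
With $r=0$ and $t=t_0$, inequality (3.2) also gives $E'\le q_{t_0-s}(f)-\frac14D^2$. Since $E\ge0$, the integral $\int_0^{t_0}(t_0-s)\|p(s)\|_V^2\,ds$ is finite. Hence $\liminf_{a\uparrow t_0}(t_0-a)\|p(a)\|_V=0$, which completes the proof. □

**Remark 3.3.** For any $f\in L^\infty(0,T;V^*)$, Lemma 3.1 gives $\Phi_{1/\Lambda}(y(T))=O(\log\Lambda)$ as $\Lambda\to\infty$. Since $\Phi\ge\frac\omega2\|\cdot\|_V^2$, it follows that
$$
\sum_{\lambda_n\le\Lambda}\lambda_n\langle y(T),v_n\rangle^2=O(\log\Lambda).
$$
Thus $y(T)\in[H,V]_\theta$ for all $\theta<1$. In subsection 2.2, the final boundary observation remains meaningful even when (LC) fails.

## 4. Necessity of the logarithmic condition

We begin in finite dimension. Fast modes $x$ follow the control. The nonlinearity converts their values into forces on slower modes $z_1,z_2,\dots$, one after another. Each slow mode is displaced so late that it cannot relax before time $T$, and the squares of the displacements add up.

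From now on, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function, equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,+\infty[$.

**Proposition 4.1.** *For each $\delta\in]0,\frac12]$ there are an integer $m\ge1$ and $\kappa\in]0,1[$ with the following property. Let $N$ be a positive multiple of $m$. Let $\mu_1,\dots,\mu_N$ and $\nu_1,\dots,\nu_L$ satisfy*
$$
\mu_1\ge4/T,\qquad\mu_{i+1}\ge4\mu_i,\qquad\nu_n\ge\mu_N/\kappa .
$$
*Let $a\in\mathbb R^L\setminus\{0\}$ and $b\in\mathbb R^N$ satisfy $|b|\le\kappa|a|$. Then there exist*

- *$G\in C^\infty(\mathbb R^L\times\mathbb R^N)$, vanishing near $0$, with $\|G''\|\le\delta$;*
- *a continuous $u:[0,T]\to[-1,1]$, vanishing unless $3/(4\mu_N)<T-t<3/\mu_1$;*

*such that the solution, with zero initial data, of*
$$
\frac{x_n'}{\nu_n}+x_n+\frac{\partial G}{\partial x_n}(x,z)=ua_n,\qquad
\frac{z_i'}{\mu_i}+z_i+\frac{\partial G}{\partial z_i}(x,z)=ub_i \tag{4.1}
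$$
*satisfies $|z(T)|\ge\kappa\sqrt N\,|a|$.*

**Proof.** *The function $G$.* Divide $\{1,\dots,N\}$ into consecutive blocks $B_1,B_2,\dots$ of length $m$. For $Z\in\mathbb R^N$, let $Z^j$ be its part in $B_j$, and $Z^{>j}$ its part in the later blocks. If $i$ is the $q$-th element of $B_j$, put
$$
h_i=(-1)^j\frac q{2m},\qquad\varphi_i(\ell)=\chi(8m|\ell-h_i|).
$$
Define
$$
\theta_j(Z)=\Big(1-\chi\Big(\frac{10|Z^{j-1}|}{\sqrt m}\Big)\Big)\,\chi\Big(\frac{|Z^j|}{2\sqrt m}\Big)\,\chi\Big(\frac{30|Z^{>j}|}{\sqrt m}\Big),
$$
omitting the first factor when $j=1$, and
$$
g(\ell,Z)=-\sum_j\theta_j(Z)\sum_{i\in B_j}\varphi_i(\ell)Z_i .
$$
Note that $g=0$ for $|\ell|\le1/(4m)$.

If $j'\ge j+2$, the supports of $\theta_j$ and $\theta_{j'}$ are disjoint. Indeed, $|Z^{>j}|\le\sqrt m/15$ on the first and $|Z^{>j}|\ge\sqrt m/10$ on the second. With an absolute constant $C$, we have $|\theta_j'|\le C/\sqrt m$ and $\|\theta_j''\|\le C/m$. Moreover, $|Z^j|\le4\sqrt m$ on the support of $\theta_j$, and at each $\ell$ at most one $\varphi_i$ with $i\in B_j$ is nonzero. Therefore
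$$
\|g_{ZZ}\|\le C'/\sqrt m,\qquad|g_\ell|+|g_{\ell Z}|+|g_{\ell\ell}|\le C_m,
$$
where $C'$ is absolute and $C_m$ depends only on $m$.

Choose $m$ with $C'/\sqrt m\le\delta/2$, and then $\sigma\in]0,1]$ with $\sigma C_m\le\delta/2$. The function
$$
G(x,z)=\sigma^2|a|^2\,g\Big(\frac{a\cdot x}{|a|^2},\frac z{\sigma|a|}\Big)
$$
vanishes near $0$ and satisfies $\|G''\|\le\delta$.

*The control.* Fix $\psi\in C_c^\infty(]\frac34,3[)$ with $0\le\psi\le1$ and $\psi=1$ on $[1,2]$. Put
$$
\kappa=\min\Big\{\frac\sigma{100},\frac1{4m\|\psi'\|_\infty}\Big\},\qquad
\bar u(t)=\sum_ih_i\,\psi(\mu_i(T-t)).
$$
The pulses in $\bar u$ have disjoint supports in $]0,T[$ and occur in the order of their indices. In particular, $|\bar u|\le\frac12$.

Let $x$ solve $x_n'/\nu_n+x_n=\bar ua_n$ with $x(0)=0$, and put $\ell=a\cdot x/|a|^2$. Then $\ell(t)$ is a convex combination of the averages $\int_0^\infty\nu_ne^{-\nu_ns}\bar u(t-s)\,ds$. Hence
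$$
|\ell-\bar u|\le\frac{\|\bar u'\|_\infty}{\min\nu_n}\le\frac1{8m}. \tag{4.2}
$$
Define $Z$ and $u$ by the globally Lipschitz system
$$
\frac{Z_i'}{\mu_i}+Z_i+g_{Z_i}(\ell,Z)=\frac{ub_i}{\sigma|a|},\qquad
u=\bar u+\sigma^2g_\ell(\ell,Z),\qquad Z(0)=0. \tag{4.3}
$$
Since $\partial G/\partial x_n=\sigma^2a_ng_\ell$, the pair $(x,\sigma|a|Z)$ solves (4.1). Clearly $|u|\le1$. By (4.2), $u$ vanishes wherever $\bar u$ does.

*The trajectory.* Divide $[0,T]$ into consecutive intervals $P_j$, so that $P_j$ contains the pulses with indices in $B_j$. Define $X$ and $Y$, with zero initial data, by
$$
\frac{X_i'}{\mu_i}+X_i=\frac{ub_i}{\sigma|a|},\qquad
\frac{Y_i'}{\mu_i}+Y_i=\mathbf 1_{P_j}\,\varphi_i(\ell)\quad(i\in B_j).
$$
Then $|X|\le\kappa/\sigma\le1/100$ and $0\le Y_i\le1$, and $Y^j=0$ before $P_j$. By (4.2), $\varphi_i(\ell)=1$ when $1\le\mu_i(T-t)\le2$. Thus
$$
Y_i(t)\ge e^{-1}-e^{-2}>0.23\qquad\text{for }T-1/\mu_i\le t\le T .
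$$
For $t\in P_j$, the vector $\tilde Z=X+Y$ consequently satisfies
$$
|\tilde Z^{j-1}|>\sqrt m/5\ \ (j>1),\qquad|\tilde Z^j|<2\sqrt m,\qquad|\tilde Z^{>j}|<\sqrt m/30 .
$$
So $\theta_j=1$ near $\tilde Z(t)$, and $\theta_{j'}=0$ there if $|j'-j|\ge2$. For $i\in B_{j\pm1}$, the sign of $h_i$ and (4.2) give $|\ell-h_i|\ge3/(8m)$, so that $\varphi_i(\ell)=0$.

It follows that, on $P_j$, the derivative $g_{Z_i}(\ell,\tilde Z)$ equals $-\varphi_i(\ell)$ for $i\in B_j$ and $0$ otherwise. Hence $\tilde Z$ solves the differential equation in (4.3), with the function $u$ already determined. By uniqueness, $Z=\tilde Z$. Finally, $z_i(T)\ge0.22\,\sigma|a|\ge\kappa|a|$ for every $i$. □

**Theorem 4.2.** *Assume (S). Let $w_1,\dots,w_k\in V^*$, $T>0$ and $\delta\in]0,\frac12]$. The following conditions are equivalent.*

(i) *Each $w_i$ satisfies (LC).*

(ii) *For every energy, every initial state in $H$ and all bounded controls, the solution of (1.1) belongs to $C(]0,T];V)$.*

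(iii) *For every $\delta$-quadratic energy and all controls $u_i\in C([0,T];[-1,1])$, the solution of (1.1) with $y(0)=0$ satisfies $y(T)\in V$.*

**Proof.** Theorem 3.2 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear. Suppose that one actuator $w$ violates (LC), and set the other controls to zero. We use the coordinates
$$
y_n=\lambda_n^{1/2}\langle y,v_n\rangle,\qquad b_n=\lambda_n^{-1/2}\langle w,v_n\rangle .
$$
They identify $V$ with $\ell^2$. Let $m$ and $\kappa$ be given by Proposition 4.1.

*Choice of the modes.* Take $\rho\ge4$ with $\lambda_{n+1}\le\rho\lambda_n$ for all $n$. Every interval $[\rho^p,\rho^{p+1}[$ with $p$ large contains an eigenvalue. Put
$$
\tau_p=\sum_{\lambda_n\ge\rho^p}b_n^2\qquad(p=0,1,\dots).
$$
This sequence decreases to $0$, and $\sum\tau_p=+\infty$ because (LC) fails. For large $j$, let
$$
p_j=\max\{p:\tau_p\ge2^{-j}\},\qquad d_j=p_j-p_{j-1}.
$$
Since $p_j\to\infty$ and $\tau_p<2^{1-j}$ for $p>p_{j-1}$, we have $\sum d_j2^{-j}=+\infty$. Hence there is a set $\mathcal J$ of integers of the same parity such that
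$$
d_j\ge j\quad(j\in\mathcal J),\qquad\sum_{j\in\mathcal J}d_j2^{-j}=+\infty .
$$
We may discard finitely many elements of $\mathcal J$. Thus every assertion below which holds for large $j\in\mathcal J$ may be assumed on all of $\mathcal J$.

Let $I_j=\{n:\rho^{p_j}\le\lambda_n<\rho^{p_{j+1}+1}\}$ and $\varepsilon_j^2=\sum_{n\in I_j}b_n^2$. Then
$$
\varepsilon_j^2\ge2^{-j-1},\qquad\tau_{p_{j-1}+1}\le4\varepsilon_j^2 .
$$
For each even $p$ with $p_{j-1}+d_j/3\le p\le p_j-d_j/3-1$, select one index $n$ with $\lambda_n\in[\rho^p,\rho^{p+1}[$. This gives at least $d_j/7$ indices.

Let $N_j$ be the largest multiple of $m$ not exceeding $\kappa^2d_j/28$. Let $R_j$ consist of $N_j$ of the selected indices for which $|b_n|$ is smallest. Then
$$
N_j\ge\frac{\kappa^2d_j}{56},\qquad\sum_{n\in R_j}b_n^2\le\frac{7N_j}{d_j}\,4\varepsilon_j^2\le\kappa^2\varepsilon_j^2 .
$$
The eigenvalues $\mu_1<\dots<\mu_{N_j}$ indexed by $R_j$ have consecutive ratios at least $4$, and
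$$
\rho^{p_{j-1}+d_j/3}\le\mu_1,\qquad\mu_{N_j}\le\rho^{p_j-d_j/3}. \tag{4.4}
$$
The eigenvalues indexed by $I_j\cup R_j$ lie in $[\rho^{p_{j-1}+1},\rho^{p_{j+1}+1}[$. By the parity condition, these index sets are pairwise disjoint.

*The energy and the control.* Choose $\gamma_j\in]0,1]$ tending to $0$ with $\sum_{\mathcal J}\gamma_j^2d_j2^{-j}=+\infty$. Apply Proposition 4.1 with fast modes $I_j$, slow modes $R_j$, and the vectors $\gamma_j(b_n)_{n\in I_j}$ and $\gamma_j(b_n)_{n\in R_j}$. Let $G_j$ be the resulting function, and let $u^j$ be the resulting control multiplied by $\gamma_j$.

By (4.4), $u^j$ is supported where $\rho^{-p_j}<T-t<\rho^{-p_{j-1}}$. So $u=\sum_{\mathcal J}u^j$ is continuous on $[0,T]$ and $|u|\le1$. With $\Pi_j$ the coordinate projection onto $I_j\cup R_j$, put
$$
\Phi(v)=\frac12\|v\|_V^2+\sum_{j\in\mathcal J}G_j(\Pi_jv).
$$
The projections are mutually orthogonal, so $\Phi$ is a $\delta$-quadratic energy.

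*The final state.* The component $\Pi_jy$ solves the finite system (4.1) with $G=G_j$ and right-hand sides $ub_n$. Let $\tilde y^j$ solve the same system with $u^j$ in place of $u$. By Proposition 4.1, the coordinates of $\tilde y^j(T)$ in $R_j$ have Euclidean norm at least $\kappa\gamma_j\sqrt{N_j}\,\varepsilon_j$.

Apply (2.3) to $D=\Pi_jy-\tilde y^j$ in the range of $\Pi_j$, where $\|D\|_V^2\ge\mu_1\|D\|_H^2$. Since $\sum_{I_j\cup R_j}b_n^2\le2\varepsilon_j^2$, we obtain
$$
\|D(T)\|_H^2\le4\varepsilon_j^2\int_0^Te^{-\mu_1(T-t)/2}|u-u^j|^2\,dt
\le4\varepsilon_j^2\Big(\rho^{-p_j}+\frac2{\mu_1}e^{-\mu_1\rho^{-p_{j-1}}/2}\Big).
$$
Multiplying by $\mu_{N_j}$ and using (4.4) gives, for large $j$,
$$
\sum_{n\in R_j}D_n(T)^2\le4\varepsilon_j^2\Big(\rho^{-d_j/3}+2\rho^{d_j/3}e^{-\rho^{d_j/3}/2}\Big)\le\varepsilon_j^2 .
$$
Thus
$$
\Big(\sum_{n\in R_j}y_n(T)^2\Big)^{1/2}\ge\kappa\gamma_j\sqrt{N_j}\,\varepsilon_j-\varepsilon_j .
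$$
Now $\sum_{\mathcal J}\varepsilon_j^2\le\|w\|_{V^*}^2$, whereas $\sum_{\mathcal J}\gamma_j^2N_j\varepsilon_j^2=+\infty$. Hence $y(T)\notin V$, and (iii) fails. □

## 5. Application to quasilinear equations

We now show that the loss of regularity also occurs for integral functionals. Let $\Omega\subset\mathbb R^d$ be a nonempty bounded open set, and take $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $A=-\Delta$. We write $\|\cdot\|_2$ for $L^2$ norms and $e_1,\dots,e_d$ for the canonical basis. We identify $\mathbb R^2$ with the span of $e_1$ and $e_2$.

**Theorem 5.1.** *Let $d\ge3$, $T>0$ and $\delta\in]0,\frac12]$. There exist $w\in H^{-1}(\Omega)$, a measurable $u:[0,T]\to[0,1]$, and $G\in C^\infty(\mathbb R^d\times\mathbb R^d)$ with*
$$
\|D_\xi^2G\|\le\delta,\qquad G(x,\xi)=0\ \text{ for }|\xi|\le1,
$$
*such that the solution $y\in W(0,T)$ of*
$$
\frac{\partial y}{\partial t}-\operatorname{div}\big(\nabla y+\nabla_\xi G(x,\nabla y)\big)=u(t)w,\qquad y(0)=0,
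$$
*satisfies $y(T)\notin H_0^1(\Omega)$. In particular, $\|y(t)\|_{H_0^1}\to+\infty$ as $t\uparrow T$.*

In the construction, the first two components of $\nabla y$ approximately perform a random walk, with $x$ as the sample point. The third component follows the control and serves as a label. Each step of the walk is produced by a bump of $G(x,\cdot)$, and the labels keep these bumps apart.

### 5.1. A labelled random walk

We use the following result of Erdős and Taylor [9]. The largest number of visits paid to one site by a planar simple random walk during its first $N$ steps is almost surely $O(\log^2N)$.

**Lemma 5.2.** *Let $R\ge1$ be an integer and let $M>0$. There are positive integers $m,N$ and, for $1\le j\le N$, labels $q_j\in\{1,\dots,m\}$, directions $a_j\in\{1,2\}$ and functions $\alpha_j:\{-1,1\}^{j-1}\to\{0,1\}$ with the following properties. If $\epsilon_1,\dots,\epsilon_N$ are independent uniform signs and*
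$$
S_0=0,\qquad S_j=S_{j-1}+\alpha_j(\epsilon_1,\dots,\epsilon_{j-1})\,\epsilon_je_{a_j},
$$
*then*

(i) *$|S_i-S_j|>4R$ whenever $1\le i<j$, $q_i=q_j$ and $\alpha_j=1$;*

(ii) *$\mathbb E|S_N|^2\ge M^2m^2$.*

**Proof.** Take $N$ large, $p=\lfloor N^{1/6}\rfloor$ and $m=2(10R+1)^2p^2$. At first, choose the labels and directions uniformly at random, independently of each other and of the signs. Put $\alpha_j=1$ exactly when $|S_i-S_{j-1}|>5R$ for all $1\le i<j$ with $q_i=q_j$. This gives (i).

The value of $\alpha_j$ is determined before $(a_j,\epsilon_j)$ is revealed. So the nonzero increments, continued by independent ones, are those of a simple random walk. Let $\mathcal A$ be the event that this walk visits some site more than $p$ times in $N$ steps. Then $\mathbb P(\mathcal A)\to0$ as $N\to\infty$.

Let $B_j$ count the indices $1\le i<j$ with $|S_i-S_{j-1}|\le5R$. If $B_j\le m/2$, then $\alpha_j=0$ has probability at most $\frac12$, conditionally on all variables with index less than $j$. Let $\mathcal B$ be the event that $\alpha_j=0$ and $B_j\le m/2$ for $p$ consecutive indices. Then $\mathbb P(\mathcal B)\le N2^{-p}$.

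Outside $\mathcal A\cup\mathcal B$, no $p$ consecutive $\alpha_j$ vanish. Indeed, consider the first such run. Before its last index, each stay of $S$ at a site occupies at most $p$ indices, and there are at most $p$ stays at each site. Hence $B_j\le(10R+1)^2p^2=m/2$ throughout the run, which means that $\mathcal B$ occurs.

For large $N$, we conclude that $\mathbb E\sum\alpha_j\ge\frac12\lfloor N/p\rfloor$. Fix labels and directions for which the expectation over the signs still satisfies this bound. By orthogonality, $\mathbb E|S_N|^2=\mathbb E\sum\alpha_j$. Since $N/p\ge N^{5/6}$ and $m^2=O(N^{2/3})$, property (ii) follows. □

### 5.2. An integrand on a cube

Let $Q=]0,1[^d$. In the next statement, it is important that $N$ does not depend on $\eta$.

**Proposition 5.3.** *Let $d\ge3$, $\delta\in]0,\frac12]$ and $K\ge1$. There exist $N$ and $u_1,\dots,u_N\in[0,1]$ with the following property. For every $\eta>0$, there are $G\in C^\infty(\mathbb R^d\times\mathbb R^d)$, functions $h,c_1,\dots,c_N\in C_c^\infty(Q)$, fields $Y_j\in C_c^\infty(Q;\mathbb R^d)$ and numbers $\tau_j>0$ such that:*

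(a) *$G$ vanishes if $x\notin Q$ or if $\xi$ lies in a fixed neighbourhood of $0$, and $\|D_\xi^2G\|\le\delta$, $|\nabla_\xi G|\le1/K$;*

(b) *$\|\nabla h\|_2\le1/K$ and $\|\nabla c_N\|_2\ge K$;*

(c) *with $c_0=0$, for $1\le j\le N$,*
$$
\|c_j-c_{j-1}\|_2\le\eta\sqrt{\tau_j},\qquad\sqrt{\tau_j}\,\|\operatorname{div}Y_j\|_2\le\eta,
$$
$$
\|\nabla c_j+\nabla_\xi G(\cdot,\nabla c_j)-u_j\nabla h-Y_j\|_2\le\eta .
$$

**Proof.** Take a walk from Lemma 5.2, with $R$ and $M$ to be specified. Put $\Delta_j=S_j-S_{j-1}$, $\Lambda=5Rm$ and $u_j=q_j/m$. With $\xi'=(\xi_1,\xi_2)$, define for each sequence $\epsilon$ of signs
$$
g(\epsilon,\xi)=-\sum_{j=1}^N\Delta_j\cdot(\xi'-S_j)\;\chi\Big(\frac{|\xi'-S_j|}R\Big)\,\chi\Big(\frac{\big||\xi_3|-5Rq_j\big|}R\Big).
$$
This function is smooth in $\xi$ and vanishes for $|\xi_3|\le3R$. By Lemma 5.2(i), its nonzero terms have disjoint supports. Hence $|\nabla_\xi g|\le C$ and $\|D_\xi^2g\|\le C/R$, with an absolute constant $C$. We fix $R\ge C/\delta$ and $M=K^2(5R+1+C)+1$. This determines $m$, $N$ and the $u_j$.

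We claim that
$$
\nabla_\xi g(\epsilon,S_j\pm u_j\Lambda e_3)=-\Delta_j+E_j, \tag{5.1}
$$
where $E_j$ depends only on $\epsilon_1,\dots,\epsilon_{j-1}$. Only terms with label $q_j$ can contribute, and their last factor is locally equal to $1$. Those with index greater than $j$ vanish near the point, by (i). If $\alpha_j=1$, so do those with smaller index, and $E_j=0$. If $\alpha_j=0$, then $\Delta_j=0$ and $S_j=S_{j-1}$, so the remaining terms involve only the earlier signs. Since $\alpha_j$ itself depends only on these signs, the claim follows.

Let $\sigma$ be the $1$-periodic function equal to $1$ on $[0,\frac12[$ and to $-1$ on $[\frac12,1[$. Put $a_{N+1}=3$. For positive integers $n_1<\dots<n_{N+1}$, the functions
$$
\epsilon_j(x)=\sigma(2^{n_j}x_{a_j})
$$
are independent uniform signs on $Q$.

We need an elementary approximation. Given $\alpha\in L^\infty(Q)$, an index $i$ and $\theta>0$, there are $\zeta^{(n)}\in C_c^\infty(Q)$ such that
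$$
\|\zeta^{(n)}\|_2\to0,\qquad\|\nabla\zeta^{(n)}-\alpha\,\sigma(2^nx_i)e_i\|_2\le\theta\quad\text{for large }n .
$$
It suffices to take $\zeta^{(n)}=2^{-n}\tilde\alpha(x)\phi(2^nx_i)$. Here $\tilde\alpha\in C_c^\infty(Q)$ is close to $\alpha$ in $L^2$, and $\phi$ is smooth and $1$-periodic, with $\phi'$ close to $\sigma$ in $L^2(0,1)$.

Fix $0<\theta\le1/(N+1)$. Once $n_1,\dots,n_{j-1}$ are chosen, $\alpha_j$ and $S_{j-1}+E_j$ are known functions on $Q$. Choose successively $Y_j$, then $\tau_j$, and then $n_j$ and $\zeta_j\in C_c^\infty(Q)$, so that
$$
\|Y_j-S_{j-1}-E_j\|_2\le\theta,\qquad\sqrt{\tau_j}\,\|\operatorname{div}Y_j\|_2\le\theta,
$$
$$
\|\zeta_j\|_2\le\theta\sqrt{\tau_j},\qquad\|\nabla\zeta_j-\Delta_j\|_2\le\theta .
$$
Finally, choose $n_{N+1}$ and $h$ with
$$
\|h\|_2\le\theta\min_j\sqrt{\tau_j},\qquad\|\nabla h-\Lambda\epsilon_{N+1}e_3\|_2\le\theta .
$$
Put $c_j=\zeta_1+\dots+\zeta_j+u_jh$ and $P_j=S_j+u_j\Lambda\epsilon_{N+1}e_3$. Then $\|\nabla c_j-P_j\|_2\le(N+1)\theta$. By (5.1),
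$$
P_j+\nabla_\xi g(\epsilon,P_j)-u_j\Lambda\epsilon_{N+1}e_3=S_{j-1}+E_j. \tag{5.2}
$$

The signs are constant on each open cube of a finite dyadic partition of $Q$. Take a smooth $\vartheta$, compactly supported in the union of these cubes, with $0\le\vartheta\le1$ and $\|1-\vartheta\|_{L^2(Q)}\le\theta$. Set
$$
G(x,\xi)=\vartheta(x)\,g(\epsilon(x),\xi).
$$
By (5.2), the last norm in (c) is at most $(2N+4+C)\theta$. Also, $\|c_j-c_{j-1}\|_2\le2\theta\sqrt{\tau_j}$. Thus (c) holds for small $\theta$.

We have $\|\nabla h\|_2\le\Lambda+1$ and $\|\nabla c_N\|_2\ge Mm-1\ge K^2(\Lambda+1+C)$. Put $\beta=1/(K(\Lambda+1+C))$. Multiply $h$, $c_j$ and $Y_j$ by $\beta$, and replace $G$ by $\beta^2G(x,\xi/\beta)$. This preserves (c) and gives (a) and (b). □

### 5.3. Proof of Theorem 5.1

The following lemma allows the true solution to follow the states $c_j$.

**Lemma 5.4.** *Let $\Phi$ be $\delta$-quadratic, and let $y$ solve the equation in (2.2) on $[t,t+\tau]$ with a constant right-hand side $f$. Suppose that $c\in V$ and $\Phi'(c)-f=g_1+g_2$, with $g_1\in V^*$ and $g_2\in H$. Then, for some $s\in]t,t+\tau]$,*
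$$
\|y(s)-c\|_V\le4\big(\tau^{-1/2}\|y(t)-c\|_H+\|g_1\|_{V^*}+\tau^{1/2}\|g_2\|_H\big).
$$

**Proof.** The difference $D=y-c$ satisfies
$$
\frac d{ds}\|D\|_H^2+\frac12\|D\|_V^2\le\frac1\tau\|D\|_H^2+2\|g_1\|_{V^*}^2+\tau\|g_2\|_H^2 .
$$
Multiply by $e^{-(s-t)/\tau}$ and integrate. The mean of $\|D\|_V^2$ over $[t,t+\tau]$ is then at most
$$
2e\big(\tau^{-1}\|D(t)\|_H^2+2\|g_1\|_{V^*}^2+\tau\|g_2\|_H^2\big).
$$
Since $4e<16$, the assertion follows. □

We also use two classical estimates.

- If $f=0$ in (2.2), then $\Phi'(y(t))\in H$ and $\|\Phi'(y(t))\|_H\le\|y_0\|_H/t$ for every $t>0$ [8, Théorème 3.2].
- Let $a(x)$ be a measurable symmetric matrix with eigenvalues in $[\frac12,\frac32]$. There is $p>2$, depending only on $d$, such that every $v\in H^1(\Omega)$ with $\operatorname{div}(a\nabla v)\in L^2(\Omega)$ satisfies
$$
\|\nabla v\|_{L^p(B)}\le C\big(\|v\|_{H^1}+\|\operatorname{div}(a\nabla v)\|_2\big)
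$$
on each ball $B\Subset\Omega$, with $C$ independent of $a$ and $v$ [14].

*The induction.* Fix pairwise disjoint balls $B_k\Subset\Omega$ with centres $x_k$. Starting from $G^0=0$, $w^0=0$ and $t_0=0$, we construct smooth integrands $G^k$, actuators $w^k\in C_c^\infty(\Omega)$, increasing times $t_k$, and successive extensions of a step function $u:[0,t_k]\to[0,1]$. The difference $G^k-G^{k-1}$ will vanish if $x\notin B_k$ or $|\xi|\le k$, and we shall have $\|D_\xi^2G^k\|\le\delta$. Thus
$$
\Phi^k(v)=\int_\Omega\Big(\frac12|\nabla v|^2+G^k(x,\nabla v)\Big)dx
$$
is a $\delta$-quadratic energy.

Let $y^k$ be the solution for $\Phi^k$, with zero initial state and right-hand side $u\mathbf 1_{[0,t_k]}w^k$. We require
$$
t_k-t_{k-1}\le2^{-k}T,\qquad\|w^k-w^{k-1}\|_{V^*}\le2^{-k},\qquad\sup_{v\in V}\|(\Phi^k-\Phi^{k-1})'(v)\|_{V^*}\le2^{-k}, \tag{5.3}
$$
$$
\|y^k(t_k)\|_V>k,\qquad\|y^k(t_k)-y^{k-1}(t_{k-1})\|_H\le\gamma_k. \tag{5.4}
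$$
Here $\gamma_k>0$ may be prescribed arbitrarily after stage $k-1$.

*Insertion of a small cube.* Take $K\ge2^k+k+3$ and $0<t_*\le2^{-k-1}T$. Apply Proposition 5.3, with $\eta=7^{-N}/4$. Transfer its objects to $Q_r=x_k+rQ\subset B_k$ as follows, where $\hat x=(x-x_k)/r$:
$$
(h,c_j)\mapsto r^{1-d/2}(h,c_j)(\hat x),\qquad Y_j\mapsto r^{-d/2}Y_j(\hat x),
$$
$$
G\mapsto r^{-d}G(\hat x,r^{d/2}\xi),\qquad\tau_j\mapsto r^2\tau_j .
$$
We keep the same notation. Properties (b) and (c) and the Hessian bound are preserved, and $\|\sup_\xi|\nabla_\xi G|\|_2\le1/K$. Put
$$
G^k=G^{k-1}+G,\qquad w^k=w^{k-1}-\Delta h .
$$
The last two quantities in (5.3) are at most $1/K$. In particular, $\|w^k\|_{V^*}\le1$.

For the rest of this stage, write $\Phi=\Phi^k$ and $y=y^k$. Extend $u$ by $0$ up to $s_0=t_{k-1}+t_*$, and put $\bar c=y(s_0)$. By (2.3), $\|y(t_{k-1})\|_H^2\le2T$. Hence
$$
\|\Phi'(\bar c)\|_H\le\sqrt{2T}/t_* .
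$$
By (2.1), $\bar c$ is also bounded in $V$ independently of $r$. Moreover, $\Phi'(\bar c)=-\operatorname{div}(a\nabla\bar c)$, where
$$
a(x)=I+\int_0^1D_\xi^2G^k(x,s\nabla\bar c(x))\,ds .
$$
Meyers' estimate bounds $\nabla\bar c$ in $L^p(B_k)$ independently of $r$. Thus $\|\nabla\bar c\|_{L^2(Q_r)}\to0$ as $r\to0$, although $\bar c$ depends on $r$.

Fix $r$ so small that $G=0$ for $|\xi|\le k$, that $\sum\tau_j\le t_*$, and that
$$
\|\nabla\bar c\|_{L^2(Q_r)}\le\eta,\qquad\sqrt{\tau_j}\,\big(\|\Phi'(\bar c)\|_H+\|w^{k-1}\|_H\big)\le\eta\quad(1\le j\le N). \tag{5.5}
$$

*Following the states $\bar c+c_j$.* The distribution $\Phi'(\bar c+c_j)-\Phi'(\bar c)-\Phi'(c_j)$ is the divergence of a field which vanishes outside $Q_r$ and is bounded by $2\delta|\nabla\bar c|$. Together with (c) and (5.5), this gives
$$
\Phi'(\bar c+c_j)-u_jw^k=g_1+g_2,\qquad\|g_1\|_{V^*}\le2\eta,\qquad\sqrt{\tau_j}\,\|g_2\|_H\le2\eta,
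$$
where $g_2=\Phi'(\bar c)-u_jw^{k-1}-\operatorname{div}Y_j$.

We define times $s_j$ and errors $D_j=y(s_j)-\bar c-c_j\in V$ recursively, with $D_0=0$. From time $s_{j-1}$, apply the constant control $u_j$. Use Lemma 5.4 with $\tau=\tau_j$ and $c=\bar c+c_j+D_{j-1}$. Here $y(s_{j-1})-c=c_{j-1}-c_j$, and the shift by $D_{j-1}$ changes $g_1$ by at most $\frac32\|D_{j-1}\|_V$. We obtain $s_j\in]s_{j-1},s_{j-1}+\tau_j]$ with
$$
\|D_j\|_V\le\|D_{j-1}\|_V+4\Big(5\eta+\frac32\|D_{j-1}\|_V\Big)=7\|D_{j-1}\|_V+20\eta .
$$
Set $u=u_j$ on $]s_{j-1},s_j]$ and $t_k=s_N$. Then $t_k-t_{k-1}\le2t_*$ and $\|D_N\|_V\le4\cdot7^N\eta=1$. Restricting the gradient to $Q_r$, we find
$$
\|y^k(t_k)\|_V\ge K-\eta-1>k .
$$

To obtain the second part of (5.4), regard $y^k$ as a solution for $\Phi^{k-1}$. Its right-hand side differs from that of $y^{k-1}$, in $V^*$, by at most $2/K$ before $t_{k-1}$ and by at most $2$ afterwards. By (2.3),
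$$
\|y^k(t_k)-y^{k-1}(t_k)\|_H^2\le8T/K^2+16t_* .
$$
Since $y^{k-1}$ is continuous in $H$, (5.4) holds if $K$ is initially chosen large enough and $t_*$ small enough.

*Passage to the limit.* After stage $k$, lower semicontinuity provides $\rho_k>0$ such that $\|v\|_V>k$ whenever $\|v-y^k(t_k)\|_H\le\rho_k$. Take $\gamma_1=1$ and $\gamma_l=2^{-l}\min_{1\le k<l}\rho_k$ for $l\ge2$.

The sequence $G^k$ is locally stationary, so its limit $G$ is smooth and has the stated properties. Let $w=\lim w^k$ and $t_\infty=\lim t_k\le T$, and let $y$ be the solution for $G$, $w$ and $u$. By (2.3) and (5.3), $\|y(t_k)-y^k(t_k)\|_H\to0$. Hence $y(t_\infty)=\lim y^k(t_k)$ in $H$.

By (5.4), this limit lies within distance $\rho_k$ of $y^k(t_k)$ for every $k$. Therefore $y(t_\infty)\notin V$. Since $0$ is an equilibrium of the uncontrolled equation, delaying the control by $T-t_\infty$ completes the proof. □

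**Remark 5.5.** By Theorem 3.2, the actuator just constructed violates (LC). We have not determined whether every actuator violating (LC) admits a counterexample with an integral functional. The construction also does not cover $d\le2$ or integrands independent of $x$.
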